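# Deterministic Multiview Boosting With a Tilted Weight Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract—** Multiview boosting builds a weighted vote from the base learners of $M$ views. Peng *et al.* proved that, if one view always has edge $\eta$, a bandit algorithm fits $n$ examples with $O(M^2\eta^{-8}\log^2M+\eta^{-2}\log n)$ base learner calls at constant confidence. We give a deterministic algorithm that needs $O((\eta^{-2}+M\eta^{-1})\log(n/\eta))$ calls under a weaker, joint condition on the views. The condition covers a single weak view, and also edge-maximizing base learners whose union has edge $\eta$. For small $\eta$ and $n\ge\eta^{-20}$, we prove that this bound is optimal under the joint condition among deterministic boosters that output a weighted vote. We also consider $N$ experts, one of which always recommends views of mean squared edge at least $\eta^2$. Given $\eta$, a randomized algorithm then needs $O(\eta^{-2}\log n+M\log N)$ expected calls. We determine the optimal order for small $\eta$, $n\ge\eta^{-20}$, and $N\ge M^2$.

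**Index Terms—** Boosting, convergence, derandomization, expert advice, lower bounds, multiview learning.

## I. INTRODUCTION

When objects are described by many views, the main cost of boosting is the training of weak classifiers on those views. Boost.SH [1] trains one on every view in every round and keeps the best. If the best edge is always at least $\eta$, it reaches zero training error after $O(M\eta^{-2}\log n)$ calls to the base learners.

The variant rBoost.SH lets a bandit algorithm pick one view per round. The main theorem of Peng *et al.* [1, Th. 2] assumes that one fixed view has edge $\eta$ on every distribution. It gives zero training error with probability $1-\delta$ after

$$O\left(\log^2\frac M\delta+\frac{M^2\log^2M}{\eta^8}+\frac{\log n}{\eta^2}\right)\tag{1}$$

calls. The hypothesis excludes views that are useful only in combination, the overhead is large, and the guarantee can fail. We address all three points by adding a small correction, called the tilt, to the shared weight distribution.

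Our results are as follows.

1. A deterministic algorithm, dBoost.SH, reaches zero training error in $O((\eta^{-2}+M\eta^{-1})\log(n/\eta))$ calls whenever the views are *jointly $\eta$-weak* (Definition 1). Thus up to $1/\eta$ complementary views cost no more, in order, than one known weak view, provided $n\ge1/\eta$.
2. Under the same condition, every deterministic booster that outputs a weighted vote needs this many calls, up to a constant, when $\eta$ is small and $n\ge\eta^{-20}$.
3. With $N$ experts and known $\eta$, the bound $O(M\eta^{-6}\log(N/\delta)+\eta^{-2}\log n)$ of [1, Th. 5] improves to $O(M\log(N/\delta)+\eta^{-2}\log(n/\delta))$. It suffices that one expert's advice always has mean squared edge at least $\eta^2$.

Section II reviews earlier work, and Section III states the model. Sections IV and V present dBoost.SH and its analysis. Sections VI and VII treat experts, and Section VIII concludes. The proofs are in the appendices.

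## II. RELATED WORK

In [2], the Exp3.P algorithm [3] selects feature subsets for AdaBoost. The analysis in [1] follows that approach. Sharper regret bounds [3], [4] lower the exponents in such arguments. However, the rewards are of order $\eta^2$, so the resulting bounds keep an overhead of at least $M/\eta^2$, and the algorithms remain randomized. To our knowledge, the best previous deterministic bound for complementary views is that of Boost.SH.

Boosting with edge-maximizing learners is dual to minimizing the maximum of $M$ convex functions. In [5] and [6], the Euclidean version is solved to accuracy $\epsilon$, with a best bound of $\tilde O(M\epsilon^{-2/3}+\epsilon^{-2})$ queries. Smooth functions on the simplex are treated in [7]. These methods have a smaller term in $M$ than ours, but they are randomized and use exact function values. In the recent comparison [8], the deterministic baseline for nonsmooth functions is the full scan, with $O(M\epsilon^{-2})$ value queries.

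In [9], the deterministic complexity of minimizing an average of $M$ Lipschitz convex functions is shown to be $\Theta(M/\epsilon)$. The upper bound uses proximal oracles, which base learners do not supply. Our lower bound borrows from [9] the device of hiding progress in the components that were not queried during an epoch. The single-learner lower bound of order $\eta^{-2}\log n$ is due to Freund [10].

Several other ingredients have known sources. Comparing a base learner with a reference classifier is the idea behind agnostic weak learning [11]. Our potential is inspired by Burkholder's method for martingale transforms, which was brought to online learning in [12]. The expert algorithm combines halving [13] with occasional full feedback, as in label efficient prediction [14].

## III. JOINT WEAK LEARNING

There are $n\ge2$ examples with labels $y_i\in\{-1,1\}$, and $x_{i,j}$ is view $j$ of example $i$. A *call* passes a distribution $w$ on the examples to the base learner of a view $j$. It returns a classifier $h$ with values in $[-1,1]$. We identify $h$ with its margin vector $a=(y_ih(x_{i,j}))_{i\le n}$, whose edge is $\langle a,w\rangle$.

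A booster outputs a weighted vote, that is, a linear combination $F$ of returned vectors. Example $i$ is an error if $F_i\le0$. We write $Q=\eta^{-2}\ln n$.

**Definition 1:** A vector $g\in[-1,1]^n$ is a *benchmark* of view $j$ if every call to that view, on any $w$, returns an edge of at least $\langle g,w\rangle$. The views are *jointly $\eta$-weak* if, for every $w$, some view has a benchmark $g$ with $\langle g,w\rangle\ge\eta$.

The booster does not know the benchmarks. The definition includes the following cases.

- One view always has edge $\eta$, as in [1, Th. 2]. Take $g=\eta\mathbf 1$.
- Each base learner maximizes the edge over its own class, and the best edge over all views is always at least $\eta$. Every member of a class is then a benchmark. No single view needs to be a weak learner.
- In the previous case, the learners attain only a fraction $\kappa\in(0,1]$ of their best edge. The views are then jointly $\kappa\eta$-weak.

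We use the standard bound [15] that AdaBoost steps with edges $\theta_t\ge0$ leave a training error of at most

$$\prod_t\sqrt{1-\theta_t^2}\le\exp\Big(-\tfrac12\sum_t\theta_t^2\Big).\tag{2}$$

A classifier with a negative edge is skipped and counts as $\theta_t=0$.

## IV. dBOOST.SH: BOOSTING WITH A TILTED WEIGHT DISTRIBUTION

A deterministic schedule may call each view only when the current distribution is unfavorable to it. To prevent this, we keep the average distribution shown to each view close to the overall average. A benchmark that does well on the overall average then forces its view to return large edges.

The views are grouped into blocks, and the rounds into sweeps. Block $j$ keeps three quantities:

- $E_j$, a weighted sum of its edges;
- $\lambda_j$, its lag behind the schedule;
- $z_j\in\mathbb R^n$, the discrepancy between all distributions used and those it has seen.

With $\beta=1/20$, its score and weight in round $t$ are

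$$s_{t,j}=E_{t,j}+\sum_{i=1}^n\sqrt{w_{t,i}^2+z_{t,j,i}^2},\qquad p_{t,j}=\frac{e^{\beta s_{t,j}}}{\sum_ke^{\beta s_{t,k}}}.\tag{3}$$

Blocks of large weight are called more often. The tilt $\tau$ is the gradient of $\ln\sum_je^{\beta s_j}$ with respect to the next move of $w$.

**Algorithm 1: dBoost.SH**

*Input:* integers $R\ge200$ and $K\ge1$.

*Initialize:* Split the views into $m=\min\{M,R\}$ nonempty blocks of size at most $\lceil M/m\rceil$. Set $\alpha=3\beta/R$. Let $w_1$ be uniform, and let $F_1,E_{1,j},\lambda_{1,j},z_{1,j}$ be zero.

*Repeat for $K$ sweeps:* Using the current weights (3), set $r_j=\lceil Rp_j\rceil$. Devote $r_1$ rounds to block 1, then $r_2$ rounds to block 2, and so on. In round $t$, devoted to block $j_t$, do the following.

1. Call every view of block $j_t$ on $w_t$. Let $a_t$ be the returned vector of largest edge, or $0$ if that edge is negative. Set $\theta_t=\langle a_t,w_t\rangle$ and $F_{t+1}=F_t+\alpha a_t$.
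2. Put $b_t=1/\sum_kr_k$. Put $c_{t,j}=1/r_j$ for $j=j_t$, and $c_{t,j}=0$ otherwise. For all $j$, set
$$E_{t+1,j}=E_{t,j}+c_{t,j}\theta_t,\qquad\lambda_{t+1,j}=\lambda_{t,j}+b_t-c_{t,j}.$$
3. Compute
$$\tau_{t+1,i}=\beta\sum_jp_{t,j}\,\frac{w_{t,i}-\lambda_{t+1,j}z_{t,j,i}}{\sqrt{w_{t,i}^2+z_{t,j,i}^2}}.$$
4. Set $w_{t+1,i}\propto\exp(\tau_{t+1,i}-F_{t+1,i})$ and $z_{t+1,j}=z_{t,j}-\lambda_{t+1,j}(w_{t+1}-w_t)$.

*Output:* the final vote $F$.

The tilt is not part of the output classifier. Apart from the calls and the evaluation of their edges, a round takes $O(nm)$ arithmetic operations.

## V. CONVERGENCE ANALYSIS OF dBOOST.SH

### A. Upper Bound

**Theorem 1:** Let the views be jointly $\eta$-weak, with $0<\eta\le1$. Run Algorithm 1 with $R=\lceil200/\eta\rceil$ and $K=\lceil40\eta^{-1}\ln(2nm)\rceil$. Its output has zero training error and contains at most $2RK$ weak classifiers. The number of calls is at most

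$$2(R+M)K=O\left(\Big(\frac1{\eta^2}+\frac M\eta\Big)\ln\big(n\min\{M,1/\eta\}\big)\right).\tag{4}$$

The proof is in Appendix A. For $n\ge\min\{M,1/\eta\}$, the algorithm keeps the $O(Q)$ round bound of Boost.SH while calling only $O(1+\eta M)$ views per round.

**Corollary 2:** Let the views be jointly $\eta$-weak for an unknown $\eta$.

(a) One deterministic booster reaches zero training error within the order of calls in (4). If a single view always has edge $\eta$, the same booster needs at most $2M+4Q$ calls.

(b) Given $0<\epsilon\le\eta$, a deterministic booster finds a convex combination of weak classifiers with all margins at least $\eta-\epsilon$, using $O((\epsilon^{-2}+M\epsilon^{-1})\ln(n/\epsilon))$ calls.

The proof is in Appendix B. The second claim in (a) is a routine elimination argument. We include it so that the guarantee is, up to a constant, never worse than (1) under the hypothesis of (1).

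### B. Lower Bound

Below, $c_0>0$ is a sufficiently small absolute constant.

**Theorem 3:** Let $M\ge1$, $0<\eta\le c_0$, and $n\ge\eta^{-20}$. For every deterministic booster there are jointly $\eta$-weak views, with deterministic $\pm1$-valued base learners, such that no weighted vote of the classifiers returned in the first

$$c_0\Big(\frac1{\eta^2}+\frac M\eta\Big)\ln n$$

calls has zero training error.

The first term comes from the following form of Freund's bound [10], which also applies to randomized boosters.

**Lemma 4:** Let $0<\eta\le c_0$, $n\ge\eta^{-20}$, and $T=\lfloor Q/16\rfloor$. A randomized responder can answer $T$ adaptively chosen distributions with vectors in $\{\pm1\}^n$ of edge at least $\eta$ so that, with probability at least $3/4$, no linear combination of its answers is positive in every coordinate.

Both statements are proved in Appendix C. They show that (4) is tight in this range, including the logarithm in the term $M\eta^{-1}\ln n$.

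## VI. LEARNING WITH EXPERTS: COMBINING BOOST.SH WITH HALVING

Suppose now that $N$ experts recommend views. We use the adversarial model. Once the booster announces $w_t$, the advice distributions $\pi_t^1,\dots,\pi_t^N$ and the classifiers that the views would return are fixed, possibly depending on the past. The booster sees the advice and may call any number of views in that round.

Let $\theta_t(j)$ be the positive part of the edge of view $j$. We assume that in every run some expert $k$ satisfies

$$\sum_j\pi_t^k(j)\,\theta_t(j)^2\ge\eta^2\quad\text{in all rounds }t.\tag{5}$$

No benchmarks are needed here. The hypothesis of [1, Th. 5] implies (5), since it provides an expert concentrated on a weak view.

**Algorithm 2: hBoost.SH**

*Input:* $\eta$. Initially all experts survive. Repeat until the training error is zero.

1. Announce the AdaBoost distribution $w_t$. Let $\bar\pi_t$ be the mean advice of the surviving experts.
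2. With probability $1/M$, make a *full* round: call all views and discard the experts that violate the inequality in (5). Otherwise, call one view drawn from $\bar\pi_t$.
3. Take an AdaBoost step with the best classifier returned.

## VII. CONVERGENCE ANALYSIS OF hBOOST.SH

**Theorem 5:** Under (5), hBoost.SH reaches zero training error after

$$O\left(Q+\frac{M\ln N}{\ln(2+M\ln N/Q)}\right)\tag{6}$$

calls in expectation. For $0<\delta\le1/2$, it uses $O(\eta^{-2}\ln(n/\delta)+M\ln(N/\delta))$ calls with probability at least $1-\delta$.

**Theorem 6:** Let $0<\eta\le c_0$, $n\ge\eta^{-20}$, $M\ge2$, and $N\ge M^2$. In the model of Section VI, there is an adversary satisfying (5) against which every randomized booster needs

$$\Omega\left(Q+M\min\Big\{Q,\ \frac{\ln N}{\ln(2+M\ln N/Q)}\Big\}\right)$$

expected calls to obtain a weighted vote with zero training error.

The proofs are in Appendices D and E. Boost.SH uses $O(MQ)$ calls under (5). The better of Boost.SH and hBoost.SH is therefore optimal in the range of Theorem 6.

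## VIII. CONCLUSION

A bounded tilt of the shared distribution lets a deterministic booster skip most views in each round. For jointly $\eta$-weak views, small $\eta$, and $n\ge\eta^{-20}$, the deterministic cost of a consistent weighted vote is $\Theta((\eta^{-2}+M\eta^{-1})\log n)$ calls.

The base learners in our lower bound are not exact edge maximizers, so tightness for that special case is not established here. We have not optimized the constants or evaluated the algorithms experimentally.

## APPENDIX A: PROOF OF THEOREM 1

A sweep has between $R$ and $R+m\le2R$ rounds. It makes at most $2R\lceil M/m\rceil\le2(R+M)$ calls. This gives both counts in the theorem. It remains to prove that the error is zero.

Let $T\le2RK$ be the number of rounds. Write

$$d_t=w_{t+1}-w_t,\qquad\psi_{t,j}=s_{t,j}-E_{t,j},\qquad\rho=\frac3{2R}.$$

*Step 1: The schedule.* Induction on $t$ gives

$$z_{t,j}+\lambda_{t,j}w_t=\sum_{u<t}(b_u-c_{u,j})w_u.\tag{7}$$

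Over a sweep, both $b_u$ and $c_{u,j}$ sum to one. Hence $|\lambda_{t,j}|\le1$, and $\lambda_{t,j}=0$ between sweeps.

Let $t_0$ be the first round of the sweep containing $t$. By (7), $\|z_{t,j}-z_{t_0,j}\|_1\le3$. Also $\|z_{t,j}\|_1\le\psi_{t,j}\le\|z_{t,j}\|_1+1$ and $0\le E_{t,j}-E_{t_0,j}\le1$. Thus $s_{t,j}-s_{t_0,j}\in[-4,5]$ for every $j$, and $p_{t,j}\le e^{9\beta}p_{t_0,j}\le2p_{t_0,j}$. Since $r_j\ge Rp_{t_0,j}$,

$$\sum_jp_{t,j}c_{t,j}\le\frac2R,\qquad b_t\le\frac1R.\tag{8}$$

*Step 2: The distribution moves slowly.* Define the planar vectors

$$v_{t,j,i}=(w_{t,i},z_{t,j,i}),\qquad e_{t,j,i}=\frac{v_{t,j,i}}{|v_{t,j,i}|},\qquad\ell_{t,j}=(1,-\lambda_{t+1,j}).$$

Then $|\ell_{t,j}|\le\sqrt2$, and

$$v_{t+1,j,i}=v_{t,j,i}+d_{t,i}\ell_{t,j},\qquad\tau_{t+1,i}=\beta\sum_jp_{t,j}\langle e_{t,j,i},\ell_{t,j}\rangle.\tag{9}$$

Put $\tau_1=\beta\mathbf1$, so that $w_1\propto e^{\tau_1-F_1}$. We prove by induction that $\|\tau_{t+1}-\tau_t\|_\infty\le1/(2R)$. For $t=1$ this holds because $z_{1,j}=0$ gives $\tau_2=\tau_1$.

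Assume it for $t$. Each coordinate of $\tau-F$ then changes by at most $1/(2R)+\alpha=0.65/R$. Allowing for normalization, $|\ln(w_{t+1,i}/w_{t,i})|\le1.3/R$. Since $|e^x-1|\le1.1|x|$ for $|x|\le0.1$,

$$|d_{t,i}|\le\rho\,w_{t,i}.\tag{10}$$

Now use (9), the bound $|v_{t,j,i}|\ge w_{t,i}$, and the inequality $\big|v'/|v'|-v/|v|\big|\le2|v'-v|/|v|$. They give

$$|\psi_{t+1,j}-\psi_{t,j}|\le\sqrt2\rho,\qquad|e_{t+1,j,i}-e_{t,j,i}|\le2\sqrt2\rho.\tag{11}$$

Let $x_j=\beta(s_{t+1,j}-s_{t,j})$. Then $|x_j|\le\beta(c_{t,j}+\sqrt2\rho)\le0.1$. By (8),

$$\|p_{t+1}-p_t\|_1\le2\sum_jp_{t,j}|e^{x_j}-1|\le2.2\beta\Big(\frac2R+\sqrt2\rho\Big)\le\frac1{2R}.$$

If $t<T$, then (8) for round $t+1$ also gives $\sum_jp_{t+1,j}|\ell_{t+1,j}-\ell_{t,j}|\le3/R$. Changing $\ell$, $e$, and $p$ in (9) one at a time, we obtain

$$\|\tau_{t+2}-\tau_{t+1}\|_\infty\le\beta\Big(\frac3R+4\rho+\frac{\sqrt2}{2R}\Big)\le\frac1{2R}.$$

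This closes the induction. So (10) and (11) hold in all rounds.

*Step 3: The potential.* Let $\mathrm{Ent}(w)=-\sum_iw_i\ln w_i$, and define

$$A_t=\ln\sum_je^{\beta s_{t,j}},\qquad B_t=\mathrm{Ent}(w_t)-\langle F_t,w_t\rangle.$$

For $v\ne0$, the arithmetic-geometric mean inequality gives $|v+y|\le|v|+\langle v/|v|,y\rangle+|y|^2/(2|v|)$. With (9) and (10), this yields

$$\psi_{t+1,j}-\psi_{t,j}\le\sum_i\langle e_{t,j,i},\ell_{t,j}\rangle d_{t,i}+\rho^2.$$

By (11) and $0\le c_{t,j}\theta_t\le1$, we have $x_j^2\le2\beta^2c_{t,j}\theta_t+4\beta^2\rho^2$. Using $e^x\le1+x+x^2$ and (8),

$$\begin{aligned}A_{t+1}-A_t&\le\sum_jp_{t,j}(x_j+x_j^2)\\&\le\frac{2(\beta+2\beta^2)}R\theta_t+\langle\tau_{t+1},d_t\rangle+(\beta+4\beta^2)\rho^2\\&\le\alpha\theta_t+\langle\tau_{t+1},d_t\rangle+0.06\rho^2.\end{aligned}\tag{12}$$

Let $Z=\sum_i\exp(\tau_{t+1,i}-F_{t+1,i})$. Every distribution $w$ satisfies

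$$\mathrm{Ent}(w)+\langle\tau_{t+1}-F_{t+1},w\rangle=\ln Z-\mathrm{KL}(w\|w_{t+1}).\tag{13}$$

Subtracting the case $w=w_t$ from the case $w=w_{t+1}$ gives

$$B_{t+1}-B_t=\mathrm{KL}(w_t\|w_{t+1})-\langle\tau_{t+1},d_t\rangle-\alpha\theta_t.\tag{14}$$

The divergence is at most $\rho^2$, by (10) and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The first-order terms in (12) and (14) cancel. Hence $A_t+B_t$ grows by at most $1.06\rho^2\le2.5/R^2$ per round. Since $A_1+B_1=\ln(nm)+\beta$,

$$A_{T+1}+B_{T+1}\le\ln(nm)+\beta+5K/R.\tag{15}$$

*Step 4: The training error.* Let $\bar w=K^{-1}\sum_{t\le T}b_tw_t$, which is a distribution. Some view has a benchmark $g$ with $\langle g,\bar w\rangle\ge\eta$. Let $j$ be its block. Then $\theta_t\ge\langle g,w_t\rangle$ whenever $c_{t,j}>0$. By (7) and $\lambda_{T+1,j}=0$,

$$s_{T+1,j}\ge\sum_tc_{t,j}\langle g,w_t\rangle+\langle g,z_{T+1,j}\rangle=K\langle g,\bar w\rangle\ge K\eta.$$

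So $A_{T+1}\ge K\eta/20$. Next, (13) and $\|\tau_{T+1}\|_\infty\le\sqrt2\beta$ give

$$B_{T+1}\ge\ln\sum_ie^{-F_{T+1,i}}-2\sqrt2\beta.$$

Insert both bounds in (15), and use $(1+2\sqrt2)\beta<\ln2$ and $5/R\le\eta/40$. The result is

$$\sum_ie^{-F_{T+1,i}}<2nm\,e^{-K\eta/40}\le1.$$

Thus every $F_{T+1,i}$ is positive. ∎

## APPENDIX B: PROOF OF COROLLARY 2

(a) Run Algorithm 1 with the guesses $1,1/2,1/4,\dots$ for $\eta$ until the error is zero. The first guess not exceeding $\eta$ succeeds, and the cost bounds sum geometrically.

Alternate these calls with those of a separate AdaBoost run, and stop when either run finishes. The second run always calls a view whose smallest edge so far is largest, with uncalled views first. If one view always has edge $\eta$, then a view that once returns less is never called again. At most $M-1$ calls therefore have edge below $\eta$. By (2), this run ends within $M+2Q$ calls.

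(b) For $\gamma\in[0,1]$, replace each returned vector $a$ by $(a-\gamma\mathbf1)/2$. Benchmarks transform in the same way. If $\gamma<\eta$, the new views are jointly $(\eta-\gamma)/2$-weak. Whenever Algorithm 1 succeeds on the new views, the average of the original vectors it used has all margins above $\gamma$.

Maintain an interval $[l,u]$, initially $[0,1]$, with $\eta\le u$. Let $\Delta=u-l$. Try $\gamma=l+\Delta/3$ with edge parameter $\Delta/6$. On success, keep the vote and set $l=\gamma$. On failure, Theorem 1 implies $\eta<\gamma+\Delta/3$, so set $u=\gamma+\Delta/3$.

Each trial multiplies $\Delta$ by $2/3$. Once $\Delta<\epsilon$, we have $l>\eta-\epsilon\ge0$, so a vote with the required margins has been kept. The cost bounds again sum geometrically. ∎

## APPENDIX C: PROOFS OF LEMMA 4 AND THEOREM 3

Since $n\ge c_0^{-20}$, we may assume that $n$ exceeds any fixed constant.

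### A. Proof of Lemma 4

Draw independent signs $\xi_{t,i}$ of mean $2\eta$, for $t\le T$ and $i\le n$. Put $\zeta=\eta^2/(8T)$. Answer the $t$th query $w$ with the row $\xi_t$, changed to $+1$ wherever $w_i>\zeta$. If its edge is below $\eta$, answer $\mathbf1$ instead.

Given the past, the edge of the changed row has mean at least $2\eta$ and variance at most $\zeta$. By Chebyshev's inequality, the fallback is ever used with probability at most $1/8$. If it is not used, the answers agree with $\xi$ outside at most $8T^2/\eta^2$ columns.

Let $P$ be the law of a column. By the Cauchy–Schwarz inequality,

$$\sum_y\min\{P(y),P(-y)\}\ge\frac12\Big(\sum_y\sqrt{P(y)P(-y)}\Big)^2=\frac{(1-4\eta^2)^T}2\ge\frac1{2\sqrt n}.$$

We may therefore generate the columns by marking each independently with probability at least $1/(2\sqrt n)$, and drawing the marked ones from a law symmetric under negation.

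Call a set of columns *blocking* if no vector has a positive inner product with all of them. Any $2T$ hyperplanes through the origin divide $\mathbb R^T$ into at most $2\sum_{k<T}\binom{2T-1}k=2^{2T-1}$ regions [16]. By symmetry, $2T$ marked columns are thus blocking with probability at least $1/2$.

Form at least $\sqrt n/(10T)$ disjoint groups of $\lceil8T\sqrt n\rceil$ columns. By Chebyshev's inequality, each group has at least $2T$ marked columns with probability at least $1/2$. The groups are thus independently blocking with probability at least $1/4$. With probability at least $7/8$, at least $\sqrt n/(80T)$ groups block.

This number exceeds $8T^2/\eta^2$, because $T^3/\eta^2\le n^{0.4}\ln^3n$. So, with probability at least $3/4$, some blocking group appears unchanged in the answers. ∎

### B. Proof of Theorem 3

Because the base learners will be deterministic, we may assume that the booster never repeats a call. If it stops early, we append arbitrary new calls. We construct a transcript and let the base learners return $\mathbf1$ on every input outside it. That answer is consistent with any benchmark.

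If $M<1/\eta$, fix a successful outcome of Lemma 4. Every view then has the benchmark $\eta\mathbf1$, and the theorem follows. Assume from now on that $M\ge1/\eta$.

*The answers.* Put

$$q=16\eta,\qquad K=\Big\lfloor\frac{\ln n}{64\eta}\Big\rfloor,\qquad\zeta=\frac{\eta^4}{16K^2(K+1)}.$$

We answer $K$ epochs of $\lfloor M/2\rfloor$ calls each, which suffices for the theorem.

Group the examples into pairs. Give each pair $x$ an independent lifetime $\kappa_x\in\{1,\dots,K+1\}$, with $\Pr(\kappa_x=k\mid\kappa_x\ge k)=q$ for $k\le K$. Let $\nu_k$ be the law of $\kappa_x$ given $\kappa_x\ge k$.

Consider a call in epoch $k$. Let $W_x$ be the weight of pair $x$, and $W(\cdot)$ the weight of a set of pairs. We call the pair

- *heavy* if $W_x>\zeta$;
- *retired* if it has been heavy in more than $\eta M/2$ calls, counting this one;
- *open* if it is retired or $\kappa_x<k$, and *closed* otherwise.

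The answer is $+1$ on both examples of an open pair. On a closed pair it is $+1$ on the heavier example and $-1$ on the other, with ties broken by index. Its edge is at least $W(\text{open})$. If $n$ is odd, the spare example is treated as a permanently open pair with lifetime 1.

*Fixing the lifetimes.* For this call, let $C$ be the set of closed pairs that are not heavy, and put

$$D=\sum_{u=k}^{K+1}\Big|\sum_{x\in C}W_x\big(\mathbb 1[\kappa_x=u]-\nu_k(u)\big)\Big|.$$

The transcript through this call is determined by the values $\min\{\kappa_x,k\}$. Given those values, the lifetimes in $C$ are independent with law $\nu_k$. Therefore

$$\mathbb ED\le\sum_u\sqrt{\zeta\nu_k(u)}\le\sqrt{\zeta(K+1)}=\frac{\eta^2}{4K}.$$

Say that the call is *bad* if $D>\eta$. The expected number of bad calls is at most $\eta M/8$. With probability at least $3/4$, there are at most $\eta M/2$ of them.

Each call has at most $1/\zeta$ heavy pairs. Hence at most $K/(\zeta\eta)=O(n^{0.45}\ln^4n)$ pairs are ever retired. The number of pairs with lifetime $K+1$ is binomial, with mean $\lfloor n/2\rfloor(1-q)^K\ge\lfloor n/2\rfloor/\sqrt n$. With probability at least $3/4$, it exceeds $K/(\zeta\eta)$.

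Fix lifetimes for which both events hold. Some pair is then closed in every call. Every linear combination of the answers has opposite entries on that pair, so it makes an error.

*The benchmarks.* Let $U_k$ be the set of views not called in epoch $k$, so $|U_k|\ge M/2$. Set $V_{j,K+1}=G_{j,K+1}=3\eta$. For $k\le K$, set

$$V_{j,k}=-\eta+\frac{4\eta M}{|U_k|}\mathbb 1[j\in U_k],\qquad G_{j,k}=V_{j,k+1}+\frac{V_{j,k}-V_{j,k+1}}q.$$

Both arrays average to $3\eta$ over $j$. Since $V_{j,k}\in[-\eta,7\eta]$, we have $|G_{j,k}|\le7\eta+1/2\le1-\eta$. Also $V_{j,k}=qG_{j,k}+(1-q)V_{j,k+1}$, so backward induction gives

$$\sum_u\nu_k(u)G_{j,u}=V_{j,k}.\tag{16}$$

Say that pair $x$ is *spoiled* for view $j$ if that view received a bad call, or if $x$ was closed and heavy in some call to it. Define $g_j$ to equal $-1$ on spoiled pairs and $G_{j,\kappa_x}$ on each other pair $x$.

A pair is closed and heavy in at most $\eta M/2$ calls, so it is spoiled for at most $\eta M$ views. Hence $M^{-1}\sum_jg_j\ge3\eta-2\eta=\eta$ in every coordinate. For every $w$, some $g_j$ therefore has $\langle g_j,w\rangle\ge\eta$.

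It remains to check that $g_j$ is a benchmark of view $j$. This is trivial if the view received a bad call. Otherwise, take a call to it in epoch $k$. Then $V_{j,k}=-\eta$, and $g_j\le G_{j,\kappa_x}$ on each pair $x$. The contributions to $\langle g_j,w\rangle$ are bounded as follows.

- By (16), the pairs in $C$ contribute at most $-\eta W(C)+D$.
- The closed heavy pairs contribute at most $-\eta$ times their weight.
- The open pairs contribute at most $(1-\eta)W(\text{open})$.

The sum is at most $W(\text{open})-\eta+D\le W(\text{open})$, which is at most the returned edge. ∎

## APPENDIX D: PROOF OF THEOREM 5

Fix $x\ge2$. Call round $t$ *poor* if $\sum_j\bar\pi_t(j)\theta_t(j)^2<\eta^2/x$. By Markov's inequality, a poor full round leaves at most a fraction $1/x$ of the surviving experts. One expert always survives, so there are at most $\ln N/\ln x$ poor full rounds. Whether a round is poor is determined before the coin is tossed. The expected number of poor rounds is thus at most $M\ln N/\ln x$.

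In every other round, the squared edge used has conditional mean at least $\eta^2/x$. By (2), the squared edges of the whole run sum to at most $2\ln n+1$. A round costs at most two calls in conditional expectation. The expected number of calls is therefore at most

$$\frac{2x(2\ln n+1)}{\eta^2}+\frac{2M\ln N}{\ln x}.$$

Taking $x=\max\{2,\sqrt{M\ln N/Q}\}$ gives (6).

For the second claim, let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. The processes $\exp\sum_t(\mu_t/2-X_t)$ and $\exp\sum_t(X_t-2\mu_t)$ are supermartingales. Put $L=\ln(3/\delta)$. By Ville's inequality, each of

$$\sum_t\mu_t\le2\sum_tX_t+2L,\qquad\sum_tX_t\le2\sum_t\mu_t+L$$

holds at all times with probability at least $1-\delta/3$.

Take $x=2$. Apply the first inequality to the indicators of poor full rounds, and again to the squared edges. This bounds the number of rounds by $T=O(M\ln(N/\delta)+\eta^{-2}\ln(n/\delta))$. Apply the second to the indicators of full rounds. This bounds the number of calls by $3T+ML$. ∎

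## APPENDIX E: PROOF OF THEOREM 6

The bound $\Omega(Q)$ follows by letting all views in a round return the answer of the responder in Lemma 4. We may therefore assume that $y=M\ln N/Q\ge1$. Put

$$s=\Big\lceil\frac Q{64\ln N}\Big\rceil\le\frac M2,\qquad J=\min\left\{\Big\lfloor\frac{\lfloor Q/16\rfloor-1}s\Big\rfloor,\ \Big\lceil\frac{\ln N}{2\ln(2M/s)}\Big\rceil\right\}.$$

The first entry of the minimum is $\Omega(Q)$ if $s=1$, and $\Omega(\ln N)$ otherwise. Also $2M/s\le128y$. Hence $J=\Omega(\min\{Q,\ln N/\ln(2+y)\})$, and it suffices to force $\Omega(JM)$ calls.

The adversary first obtains one answer $a_1$ from the responder. It then plays $J$ phases, keeping a pool of experts that initially contains all $N$.

At the start of a phase, it splits the pool into $M$ equal groups and drops the remainder. Group $j$ recommends view $j$ throughout the phase, and experts outside the pool recommend view 1. A uniformly random set $A$ of $2s$ views is made *active*.

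In each round, the active views return the responder's next answer for $w_t$, and the others return $a_1$. That answer is used up only if an active view is called. At the end of the round there are two cases.

- If fewer than $s$ members of $A$ have been called during the phase, those called become inactive.
- Otherwise the phase ends. The new pool consists of the groups whose views were active in this round. There are more than $s$ such groups.

After phase $J$, all views return $\mathbf1$.

A pool of size at least $M$ shrinks by a factor of at most $2M/s$ in a phase. Each of the $J$ phases therefore starts with at least $\sqrt N\ge M$ experts. The experts of an active group have recommended an edge of at least $\eta$ in every round so far, so (5) holds.

Each phase uses at most $s$ answers, and $1+Js\le\lfloor Q/16\rfloor$. By Lemma 4, with probability at least $3/4$, no vote of the classifiers returned in these phases has zero error.

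The first $\lfloor M/4\rfloor$ calls of a phase find at most $s/2$ members of $A$ in expectation. Thus each phase takes more than $M/4$ calls with probability at least $1/2$. A phase that never ends only helps the adversary. By Markov's inequality applied to the number of short phases, at least $J/4$ phases take more than $M/4$ calls with probability at least $1/3$.

Both events hold together with probability at least $1/12$. The booster then makes at least $JM/16$ calls. ∎
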